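\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\numberwithin{equation}{section}
\numberwithin{table}{section}
\allowdisplaybreaks
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\pto}{\stackrel{p}{\longrightarrow}}

\begin{document}
\begin{frontmatter}

\title{Sharp Limit Theory and Bias Removal for the Interlayer Dependence
of Large Degrees in Multilayer Inhomogeneous Random Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The upper tail dependence (UTD) between two layers of a network can be
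estimated from the overlap of their $k$ largest degrees. Han and Wang proved
that this estimator is consistent in multilayer inhomogeneous random graphs,
and left its asymptotic normality open. We find its limit law and the exact
range of $k$ in which that law holds. Under the usual second-order condition,
suppose that the second difference of the tail copula at $(1,1)$ has order
$t^\beta$, where $\beta\in[1,2]$. Then degrees give the same limit as the latent
weights if and only if $k=o_p(\hat u^\beta)$, where $\hat u$ is the observed
degree threshold. The limit is normal when the tail copula is differentiable.
The result covers Norros--Reittu, Chung--Lu and other layers, for every tail
index. For smooth models with Poisson layers, we also construct an estimator
that removes the bias caused by degree noise to any prescribed order, with no
increase in asymptotic variance.
\end{abstract}

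\begin{highlights}
\item Prove asymptotic normality of the degree-based UTD estimator, with an
explicit variance and confidence intervals.
\item Give a necessary and sufficient condition on the number of retained nodes.
\item Identify the errors caused by degree noise and by ties.
\item Go beyond the sharp range with an estimator based on a random ordering of
the edges.
\end{highlights}
\end{frontmatter}

\section{Introduction}\label{sec:intro}

Whether the hubs of one layer are also the hubs of another is a basic question
about a multilayer network. In the multilayer inhomogeneous random graph (MIRG)
of \cite{CWCa}, the answer is governed by the upper tail dependence (UTD)
coefficient $\lambda_U$ of a latent weight vector. Building on \cite{BS}, Han and
Wang \cite[Theorem 3.1]{HW} showed that $\lambda_U$ is estimated consistently from
the $k$ largest of the $N$ degrees in each layer. Their simulations suggest that
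the estimator is asymptotically normal, with the same variance as the
\emph{oracle} estimator computed from the weights. They left the proof open.

For independent observations, the limit law of the oracle is known
\cite{SS,EKS}, even without differentiability \cite{BSV}. The closest results
for degrees concern one layer. In \cite[Theorem 1]{CWCb}, for weights with tail
index $\alpha$, the top $k$ degrees are shown to be ordered exactly as the
weights when $k=o(N^{1/(4\alpha+1)}/\log^\alpha N)$. This holds for
Norros--Reittu graphs, and for Chung--Lu graphs with $\alpha>2$. Applied to each
layer, it transfers the oracle limit to the UTD estimator in that range. For
Norros--Reittu graphs with Pareto weights, \cite{Wang} compares centered sums
over degrees and over weights. It shows that ties and finite-degree effects shift
the Hill estimator at the scale $k\asymp N^{2/(\alpha+2)}$, and it corrects that
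shift.

With two layers a further effect appears. Given the weights, the degrees
fluctuate independently in the two layers, and this weakens their dependence by
an amount that depends on the curvature of the tail copula. We compute this
effect and obtain three results. Here we describe them for Pareto-type weights
and degrees with tail index $\gamma$, under the second-order condition that is
already used for the oracle.
\begin{enumerate}
\item \emph{Limit law and exact range.} The estimator of \cite{HW} has the oracle
limit for every tail copula when $k=o(N^{1/(1+\gamma)})$. If the second difference
of the tail copula has order $t^\beta$, the exact range is
$k=o(N^{\beta/(\beta+\gamma)})$. The Gumbel copula has $\beta=2$. For the index
$1.1$ used in \cite{HW}, the exponent thus rises from the $0.185$ available
through \cite{CWCb} to $0.645$.
\item \emph{General layers.} Layers may be multigraphs or simple graphs, with
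nonlinear connection functions and different tail indices. Weights with infinite
variance or infinite mean are allowed.
\item \emph{A better estimator.} For smooth models with Poisson layers and any
integer $J\ge1$, we construct an estimator that has the oracle limit when
$k=o(N^{2J/(2J+\gamma)})$. It needs neither the tail indices nor the connection
functions.
\end{enumerate}
The last construction follows the principle of simulation--extrapolation
\cite{CS}: add noise, and then extrapolate to the noiseless case. The bias it
removes differs from the one treated in \cite{FHM}, which is also present for
independent data.

Section~\ref{sec:model} sets out the model and the assumptions, and
Section~\ref{sec:theory} states the results. Section~\ref{sec:sim} compares them
with the simulations of \cite{HW}, and Section~\ref{sec:conc} concludes. All
proofs are in the Appendix.

\section{Model}\label{sec:model}

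Throughout, $k=k_N$ is an integer sequence with $k\to\infty$ and $k/N\to0$. It is
called $t_N$ in \cite{HW}.

\subsection{Multilayer inhomogeneous random graph}

Let $\mathbf W_i=(W_{i1},\dots,W_{iL})$, $i\le N$, be independent copies of a
vector $\mathbf W=(W_1,\dots,W_L)$ in $\mathbb R_+^L$, and put
$T_l=\sum_iW_{il}$. Given the weights, the edge counts $A_{ijl}=A_{jil}$, for
$i\le j$ and $l\le L$, are independent with means
\[
g_l(W_{il}W_{jl}/T_l).
\]
In each layer they are either all Poisson, as in \cite{HW}, or all Bernoulli, as
\cite{CWCa} also allows. In the latter case $g_l\le1$. The degrees are
$D_{il}=\sum_jA_{ijl}$. Since UTD is a pairwise quantity, we fix two layers and
label them $1$ and $2$.

\subsection{Regular variation and connection functions}

Let $F_l$ be the distribution function of $W_l$ and let $\bar F_l=1-F_l$. We
assume the following for $l=1,2$.
\begin{itemize}
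\item[(A1)] $F_l$ is continuous. For large $w$ it is continuously differentiable,
and $wF_l'(w)/\bar F_l(w)\to\alpha_l\in(0,\infty)$.
\item[(A2)] $g_l$ is nondecreasing and Lipschitz. It is continuously
differentiable near $0$, with $g_l(0)=0$ and $g_l'(0)>0$. If $\EE W_l=\infty$,
then $g_l$ is either linear, or bounded and concave.
\end{itemize}
Condition (A1) is the von Mises form of regular variation, and is stronger than
the marginal assumption made for consistency in \cite{HW}. For every $\alpha_l$,
(A2) covers $g_l(x)=x$ (Norros--Reittu), $x\wedge1$ (Chung--Lu), $x/(1+x)$ and
$1-e^{-x}$.

Call a layer \emph{saturated} if $\EE W_l=\infty$ and $g_l$ is bounded. Put
$\gamma_l=1$ for a saturated layer, and $\gamma_l=\alpha_l$ otherwise. For a
Bernoulli layer with $\alpha_l<1$ put
\[
v_l=\frac{\int_0^\infty g_l(x)(1-g_l(x))x^{-\alpha_l-1}\,dx}
{\int_0^\infty g_l(x)x^{-\alpha_l-1}\,dx}\in(0,1),
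\]
and put $v_l=1$ in all other cases. For the degrees near the threshold, $\gamma_l$
is the tail index and $v_l$ is the ratio of conditional variance to conditional
mean; see Lemma~\ref{lem:H}.

\subsection{Copula structure}

Let $V_{il}=(N/k)\bar F_l(W_{il})$, which is uniform on $(0,N/k)$, and let
\[
R_N(x,y)=\frac Nk\,\PP(V_{11}<x,\ V_{12}<y),\qquad x,y\in[0,\infty].
\]
The next assumption is the usual second-order condition for independent data.
\begin{itemize}
\item[(A3)] The tail copula
$R(x,y)=\lim_{s\downarrow0}s^{-1}\PP(\bar F_1(W_1)<sx,\ \bar F_2(W_2)<sy)$
exists for all $x,y\ge0$, and $\sqrt k\,\sup_{[1/2,2]^2}|R_N-R|\to0$.
\end{itemize}
The limit exists under multivariate regular variation with nondegenerate margins.
Both $R_N$ and $R$ are nondecreasing and $1$-Lipschitz in each argument, and are
at most $x\wedge y$. Moreover, $R$ is concave and homogeneous of degree one
\cite[Section 6.1.5]{dHF}. The UTD coefficient is $\lambda_U=R(1,1)$.

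Put $\varphi(x)=R(x,1)$ for $x\ge0$ and $\varphi(x)=x$ for $x<0$. This function is
concave. Define
\[
a_1=\frac{\varphi'(1-)+\varphi'(1+)}2,\qquad a_2=\lambda_U-a_1,\qquad
\kappa=\frac{\varphi'(1-)-\varphi'(1+)}2,
\]
and
\[
\rho(t)=\lambda_U+a_1t-\varphi(1+t),\qquad \omega(t)=\rho(t)+\rho(-t).
\]
The function $\rho$ is convex, nonnegative and $1$-Lipschitz, and
$\rho(t)=\kappa|t|+o(|t|)$ as $t\to0$. By homogeneity, $R$ is differentiable at
$(1,1)$ exactly when $\kappa=0$, and then $a_l=\partial_lR(1,1)$. For $0\le t\le1$,
\[
\omega(t)=2R(1,1)-R(1+t,1)-R(1-t,1)
\]
is the second difference of $R$. We always have $\omega(t)=O(t)$. If
$\varphi''(1)$ exists, then $\omega(t)=-\varphi''(1)t^2+o(t^2)$.

\subsection{Upper tail dependence in bilayer networks}

Let $\hat u_l$ be the $(k+1)$-th largest degree in layer $l$, which is the
empirical $(1-k/N)$-quantile. The estimator of \cite{HW} is
\[
\hat\lambda_D^{s,m}=
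\frac{\sum_i\ind\{D_{is}>\hat u_s,\ D_{im}>\hat u_m\}}{\sum_i\ind\{D_{is}>\hat u_s\}},
\qquad (s,m)\in\{(1,2),(2,1)\}.
\]
The two versions differ only because of ties. The oracle $\hat\lambda_W$ is given
by the same formula applied to the weights. We also write
\[
\hat u=\hat u_1\wedge\hat u_2,\qquad
\Delta_N=\frac{\gamma_1^2v_1}{\hat u_1}+\frac{\gamma_2^2v_2}{\hat u_2},\qquad
e_l=1-\frac1k\sum_i\ind\{D_{il}>\hat u_l\}.
\]
Thus $e_l$ is the fraction of the top $k$ nodes that is lost to ties. We will see
that $\hat u\pto\infty$ and $e_l\pto0$. Quantities that are undefined on an event
of vanishing probability are set to zero on that event.

\section{Theoretical results}\label{sec:theory}

Let $(\cG_0,\cG_1,\cG_2)$ be a centered Gaussian vector with
$\Var\cG_1=\Var\cG_2=1$, in which $\Var\cG_0$ and all three covariances equal
$\lambda_U$. The limit of the oracle is
\[
\cY=\cG_0-a_1\cG_1-a_2\cG_2-\kappa|\cG_1-\cG_2|.
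\]

\begin{theorem}[Limit law of the UTD estimator and its exact range]\label{thm:clt}
Assume (A1)--(A3), and let $\beta\in[1,2]$ be such that $\omega(t)=O(t^\beta)$ as
$t\downarrow0$. Consider the statements
\begin{enumerate}[(a)]
\item $k/\hat u^\beta\pto0$;
\item $\sqrt k(\hat\lambda_D^{s,m}-\hat\lambda_W)\pto0$ for both orders $(s,m)$;
\item $\sqrt k(\hat\lambda_D^{s,m}-\lambda_U)\Rightarrow\cY$ for both orders $(s,m)$.
\end{enumerate}
Then (a) implies (b), and (b) implies (c). If $\omega(t)\asymp t^\beta$, the three
statements are equivalent. If $R$ is differentiable at $(1,1)$, and in particular
if $\beta>1$, then $\cY\sim N(0,\sigma^2)$ with
\[
\sigma^2=(1-\lambda_U)(\lambda_U-2a_1a_2).
\]
\end{theorem}

The choice $\beta=1$ is allowed for every tail copula. When the two layers are
exchangeable, it is enough to consider one order in (b) and (c).
Theorem~\ref{thm:clt} follows from an expansion that also holds beyond the
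range (a).

\begin{theorem}[Expansion of the UTD estimator]\label{thm:exp}
Assume (A1) and (A2).
\begin{enumerate}[(i)]
\item For every copula of $\mathbf W$,
\[
\hat\lambda_D^{s,m}=\hat\lambda_W+O_p(\hat u^{-1/2})+o_p(k^{-1/2}),\qquad
\hat\lambda_W=R_N(1,1)+O_p(k^{-1/2}).
\]
\item Suppose also that (A3) holds and $\omega(t)=O(t^\beta)$ with $\beta\in[1,2]$.
Put $r_N=k^{-1/2}+\Delta_N^{\beta/2}$. Then
\begin{equation}\label{eq:exp}
\begin{aligned}
\hat\lambda_D^{1,2}&=\hat\lambda_W-B_N+a_2(e_1-e_2)+o_p(r_N),\\
\hat\lambda_D^{2,1}&=\hat\lambda_W-B_N+a_1(e_2-e_1)+o_p(r_N).
\end{aligned}
\end{equation}
Here $e_l=O_p(1/\hat u_l)+o_p(k^{-1/2})$ and
\[
B_N=\EE_Z\,\rho\big(\zeta_N+\sqrt{\Delta_N}\,Z\big)-\rho(\zeta_N)\ \ge0,
\]
where $\zeta_N=k^{-1}\sum_i(\ind\{V_{i2}<1\}-\ind\{V_{i1}<1\})$ and $\EE_Z$
integrates over an independent standard normal variable $Z$. If $\beta>1$ and
$\omega(t)=rt^\beta+o(t^\beta)$, then
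\begin{equation}\label{eq:bias}
B_N=\tfrac12\,r\,\EE|Z|^\beta\,\Delta_N^{\beta/2}+o_p(r_N).
\end{equation}
\end{enumerate}
\end{theorem}

Part (i) gives consistency whenever $\lambda_U$ exists, without multivariate
regular variation. In part (ii), degree noise always pushes the estimate down,
while the tie term can have either sign. Nonlinearity of $g_l$ produces no
separate bias term, because it changes the expected degrees monotonically and the
estimator uses only ranks.

To go beyond the range (a), both errors must be removed. Give every edge an
independent uniform time in $[0,1]$, treating parallel edges separately, and
insert the edges in order of time. Let $\cS_l(n)$ be the set of the first $k$
nodes whose degree in layer $l$ reaches $n$. If the two ends of an edge arrive
together, order them by label. Fix an integer $J\ge1$, and let $n_l$ be the
largest power of two not exceeding $\hat u_l/J$. Define
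\begin{equation}\label{eq:new}
\tilde\lambda_J=\sum_{j=1}^J\varpi_j\,\frac{|\cS_1(jn_1)\cap\cS_2(jn_2)|}{k},
\qquad \varpi_j=\frac{(-1)^{J-j}j^J}{j!\,(J-j)!}.
\end{equation}
These sets can be computed from the observed graph, since more than $k$ nodes have
degree at least $\hat u_l\ge Jn_l$. For $J=2$ the coefficients are $-1$ and $2$.
We need one more assumption.
\begin{itemize}
\item[(A4)] Both layers are Poisson. The function $R$ is $C^{2J}$ near $(1,1)$,
$F_l$ is $C^{2J}$ for large $w$, and $g_l$ is $C^{2J}$ on $(0,\infty)$. For
$1\le q\le2J$ we have $|w^qF_l^{(q)}(w)|\le C\bar F_l(w)$ for large $w$, and
$|x^qg_l^{(q)}(x)|\le Cg_l(x)$ for all $x>0$.
\end{itemize}
These smoothness conditions hold for every $J$ for the Gumbel copula, for Pareto,
Burr and Fr\'echet margins, and for $g_l(x)=x$, $x/(1+x)$ and $1-e^{-x}$.

\begin{theorem}[Bias removal to any order]\label{thm:new}
Under (A1)--(A4),
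\[
\tilde\lambda_J=\hat\lambda_W+O_p(\hat u^{-J})+o_p(k^{-1/2}).
\]
Hence $\sqrt k(\tilde\lambda_J-\lambda_U)\Rightarrow N(0,\sigma^2)$ whenever
$k/\hat u^{2J}\pto0$.
\end{theorem}

The variance can be estimated without a bandwidth. Let $r_{il}$ be the rank of
$D_{il}$ in decreasing order, with ties broken at random. Put
\[
\hat a_1=\frac1k\#\{i:r_{i2}<r_{i1}\le k\},\qquad
\hat a_2=\frac1k\#\{i:r_{i1}<r_{i2}\le k\},
\]
and $\hat\sigma^2=(1-\hat a_1-\hat a_2)(\hat a_1+\hat a_2-2\hat a_1\hat a_2)$.

\begin{corollary}\label{cor:ci}
Assume (A1)--(A3), $\kappa=0$ and $0<\lambda_U<1$. Then
$\hat\sigma^2\pto\sigma^2>0$. Thus
$\sqrt k(\hat\lambda_D^{s,m}-\lambda_U)/\hat\sigma\Rightarrow N(0,1)$ under
condition (a) of Theorem~\ref{thm:clt}. The same holds for $\tilde\lambda_J$ under
(A4) if $k/\hat u^{2J}\pto0$.
\end{corollary}

\begin{corollary}\label{cor:gumbel}
Assume (A1), (A2) and $\bar F_l(w)\asymp w^{-\alpha_l}$ as $w\to\infty$. Put
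$\gamma=\gamma_1\vee\gamma_2$. For every $p>0$,
\[
k/\hat u^p\pto0\quad\Longleftrightarrow\quad k=o\big(N^{p/(p+\gamma)}\big).
\]
Suppose further that $(W_1,W_2)$ has the Gumbel copula with parameter $\theta>1$,
so that $\lambda_U=2-2^{1/\theta}$, and that $k=o(N^{2/3})$. Then
\[
\sqrt k\big(\hat\lambda_D^{s,m}-\lambda_U\big)\Rightarrow
N\big(0,\ \lambda_U(1-\lambda_U)(1-\lambda_U/2)\big)
\]
holds for both orders if and only if $k=o(N^{2/(2+\gamma)})$. Formula
\eqref{eq:bias} holds with $\beta=2$ and $r=(\theta-1)2^{1/\theta-2}$. If (A4)
holds with $J\ge\gamma$, then $\tilde\lambda_J$ has this normal limit for every
$k=o(N^{2/3})$.
\end{corollary}

\section{Comparison with the simulation study}\label{sec:sim}

Besides the Gumbel copula, \cite{HW} simulates the model
$\mathbf W=V_0(\Theta,1-\Theta)$, where $V_0$ is Pareto with index $\alpha$ and
$\Theta$ is independent of $V_0$. Let $\Theta\in(0,1)$ be symmetric about $1/2$.
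Conditioning on $\Theta$ shows that the marginal tails are eventually exact
powers, and that for large $N$
\[
R_N(x,y)=R(x,y)=\frac{\EE\min\{x\Theta^\alpha,\ y(1-\Theta)^\alpha\}}{\EE\Theta^\alpha}
\qquad\text{on }[1/2,2]^2.
\]
So (A3) holds for every $k$. Also
\[
\omega(t)=\frac{\EE\big(t\Theta^\alpha-|\Theta^\alpha-(1-\Theta)^\alpha|\big)_+}{\EE\Theta^\alpha},
\qquad 0\le t\le1.
\]
If $\PP(|\Theta-1/2|\le t)\asymp t^{\beta-1}$, then $\omega(t)\asymp t^\beta$.
Hence every $\beta\in[1,2]$ occurs.

The strong and weak dependence scenarios of \cite{HW} use a density for $\Theta$
that is smooth and positive near $1/2$. They have $\beta=2$, and
Theorem~\ref{thm:new} covers any $k\le N^{1-\epsilon}$ once $J$ is large enough.
Full dependence, $\Theta=1/2$, has $\beta=1$, $\rho(t)=|t|/2$, $\zeta_N=0$ and
$\hat\lambda_W=1$. There \eqref{eq:exp} becomes
\[
1-\hat\lambda_D^{1,2}=\sqrt{\Delta_N/(2\pi)}+o_p\big(k^{-1/2}+\Delta_N^{1/2}\big).
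\]
This is consistent with \cite[Table 4.2]{HW}, where full dependence shows much the
largest downward bias.

Table~\ref{tab:var} compares $\sigma^2=\lambda_U(1-\lambda_U)(1-\lambda_U/2)$ with
the variances reported in \cite{HW}. We ran no new simulations. The values agree
to within $10\%$. For reference, a variance estimated from $1000$ normal
replicates has a relative standard error of about $4.5\%$.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
Scenario & $\lambda_U$ & $\sigma^2$ & Reported $k\Var(\hat\lambda_D)$\\ \hline
Gumbel, $\theta=1.5$ & 0.4126 & 0.192 & 0.190\\
Gumbel, $\theta=2$ & 0.5858 & 0.172 & 0.183\\
Gumbel, $\theta=10$ & 0.9282 & 0.036 & 0.039\\
Strong dependence & 0.8061 & 0.093 & 0.090\\
Weak dependence & 0.3316 & 0.185 & 0.196\\ \hline
\end{tabular}
\caption{Limiting variances, and the simulated values in
\cite[Tables 4.3 and 4.4]{HW} for $N=20000$ and $k=100$.}\label{tab:var}
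\end{table}

\section{Concluding remarks}\label{sec:conc}

Degrees can replace the latent weights in inference on upper tail dependence up to
a sharp limit. That limit is set by the degree threshold and by the smoothness of
the tail copula at one point. It belongs to the estimator of \cite{HW} and is not
a bound for all estimators, as Theorem~\ref{thm:new} shows. We have not treated
bias removal for Bernoulli layers, or a data-driven choice of $k$.

\appendix
\renewcommand\thelemma{\Alph{section}.\arabic{lemma}}
\renewcommand\theproposition{\Alph{section}.\arabic{proposition}}
\renewcommand\theequation{\Alph{section}.\arabic{equation}}
\section{Proof of Theorems in Section 3}\label{app}

The main idea is that, given the weights, the expected number of large degrees is
an average of weight counts taken at random thresholds. The problem then reduces
to finding the law of these thresholds.

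We assume (A1) and (A2) throughout. Let $\cW$ be the $\sigma$-field of the
weights. The symbols $\PP^*$, $\EE^*$ and $\Var^*$ refer to auxiliary randomness,
with the weights and the graph held fixed. The constants $c,C>0$ may change from
line to line, and ``whp'' means with probability tending to one.

\subsection{Fundamental results on weights and degrees}

Fix a layer and drop its index. Put $Q(s)=F^{-1}(1-s)$, $b=Q(k/N)$ and
\[
h(w)=\sum_{j=1}^Ng(wW_j/T),\qquad H(x)=h(Q(kx/N)),\qquad d=H(1),
\]
where $0<x<N/k$. The function $H$ is nonincreasing and right-continuous. Under
$\PP^*$, let $D(x)$ be a sum of independent Poisson or Bernoulli variables,
according to the layer, with means $g(Q(kx/N)W_j/T)$, $j\le N$. Its mean is
$H(x)$. Since $W_i=Q(kV_i/N)$ almost surely, the law of $D_i$ given $\cW$ is that
of $D(V_i)$.

\begin{lemma}\label{lem:H}
There is $\epsilon>0$ such that $d\ge(N/k)^\epsilon$ whp. On each compact
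subinterval of $(0,\infty)$, $H$ is Lipschitz for large $N$, and uniformly there
\[
\frac{H(x)}d\pto x^{-1/\gamma},\qquad
\frac{xH'(x)}{H(x)}\pto-\frac1\gamma,\qquad
\frac{\Var^*D(x)}{H(x)}\pto v,
\]
with derivatives taken almost everywhere. If $\bar F(w)\asymp w^{-\alpha}$ and
$p>0$, then $k/d^p\pto0$ if and only if $k=o(N^{p/(p+\gamma)})$.
\end{lemma}

\noindent\emph{Proof.}
By (A1), $Q(kx/N)/b\to x^{-1/\alpha}$ locally uniformly, together with its
derivative, and $b\ge(N/k)^{1/(2\alpha)}$ eventually. The first two limits
therefore follow if $wh'(w)/h(w)\pto\alpha/\gamma$ uniformly for $w/b$ in compact
subsets of $(0,\infty)$. The third limit is trivial for a Poisson layer. For a
Bernoulli layer, the variance at weight $w$ is $h(w)-\sum_jg^2(wW_j/T)$.

If $g$ is linear, then $h(w)=g'(0)w$, and these claims are immediate.

Suppose $\EE W<\infty$. Then $bk/N=b\bar F(b)\to0$, so $b/T\pto0$. For $w\le Cb$
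and fixed $m$,
\[
|h'(w)-g'(0)|\le\sup_{x\le Cbm/T}|g'(x)-g'(0)|
+\frac{\operatorname{Lip}(g)}T\sum_jW_j\ind\{W_j>m\}.
\]
Letting $N\to\infty$ and then $m\to\infty$ gives $h'\pto g'(0)$ uniformly on
$[0,Cb]$. In particular $d/b\pto g'(0)$. For a Bernoulli layer, $g^2$ is Lipschitz
with derivative $0$ at the origin. The same argument then gives
$\sum_jg^2(wW_j/T)=o_p(b)$ uniformly on $[0,Cb]$.

Suppose finally that the layer is saturated, so that $\alpha\le1$. For
$f\in\{g,g^2\}$ put
$\phi_f(s)=\EE f(W/s)=\int_0^\infty f'(x)\bar F(sx)\,dx$. Here $f'$ is bounded,
integrable and continuous at $0$. Split the integral at a small fixed $x$ and use
Karamata's theorem \cite[Section 1.5]{BGT}. As $s\to\infty$, this gives
\[
\phi_f(s)=
\begin{cases}
\big(\alpha\int_0^\infty f(x)x^{-\alpha-1}dx+o(1)\big)\bar F(s),&\alpha<1,\\[2pt]
(f'(0)+o(1))\,s^{-1}\int_0^s\bar F(w)\,dw,&\alpha=1.
\end{cases}
\]
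So $\phi=\phi_g$ is regularly varying with index $-\alpha$, and
$\phi_{g^2}/\phi\to1-v$ for a Bernoulli layer.

Choose $s_N$ with $N\phi(s_N)=1$. We have $g(x)\asymp1-e^{-x}$ on $(0,\infty)$.
Hence for each $z>0$, the quantity $-\log\EE e^{-zT/s_N}$ eventually lies between
$cz^\alpha$ and $Cz^\alpha$, with constants independent of $z$. It follows that
$T/s_N$ and $s_N/T$ are both $O_p(1)$. Next,
$\phi(b)\ge g(1)k/N=g(1)k\phi(s_N)$, which forces $s_N/b\to\infty$. By Potter's
bounds, eventually
\[
\ell_N:=N\phi(s_N/b)=\phi(s_N/b)/\phi(s_N)\ge b^{\alpha/2}.
\]
The function $\Psi_N(z)=\ell_N^{-1}\sum_jg(zbW_j/s_N)$ has mean tending to
$z^\alpha$ and variance $O(1/\ell_N)$. Since it is concave, it converges in
probability to $z^\alpha$ locally uniformly on $(0,\infty)$, and so do its
one-sided derivatives to $\alpha z^{\alpha-1}$. For a Bernoulli layer, the same
sum with $g^2$ is monotone in $z$, and so converges locally uniformly to
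$(1-v)z^\alpha$. The identity $h(w)=\ell_N\Psi_N(ws_N/(bT))$ now gives the three
limits, and shows that $d$ has exact order $\ell_N$ in probability.

If $\bar F(w)\asymp w^{-\alpha}$, these estimates show that $d$ has exact order
$(N/k)^{1/\gamma}$, except for a saturated layer with $\alpha=1$. In that case
$s_N\asymp N\log N$, and there is an extra factor $\log(k\log N)/\log N$. This
factor is at least $1/\log N$, and it is of order one when $k$ exceeds a fixed
power of $N$. So it does not change the criterion. \hfill$\square$

\medskip
The next lemma is a form of Hoeffding's variance bound; compare the variance drop
lemma of \cite{MB}.

\begin{lemma}\label{lem:var}
Let $E_{ij}=E_{ji}$, $i\le j\le N$, be independent random elements. Let $f_i$ be a
bounded function of $(E_{ij})_{j\le N}$. Then
$\Var(\sum_if_i)\le2\sum_i\Var f_i$.
\end{lemma}

\noindent\emph{Proof.}
Reveal the pairs $e=\{i,j\}$ one at a time, and let $\delta_ef_i$ be the
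martingale differences of $f_i$. By independence, $\delta_ef_i=0$ unless $i\in e$.
Hence
\[
\Var\Big(\sum_if_i\Big)=\sum_e\EE\Big(\sum_{i\in e}\delta_ef_i\Big)^2
\le2\sum_i\sum_e\EE(\delta_ef_i)^2=2\sum_i\Var f_i.\qquad\square
\]

Now put $\hat R_N(x,y)=k^{-1}\sum_i\ind\{V_{i1}<x,\ V_{i2}<y\}$ and
$\GG_N=\sqrt k(\hat R_N-R_N)$. Write
\[
G_0=\GG_N(1,1),\quad G_1=\GG_N(1,\infty),\quad G_2=\GG_N(\infty,1),\quad
\xi_l=1-G_l/\sqrt k.
\]
The variables $G_0,G_1,G_2$ are centered with variance at most one, and
$\zeta_N=\xi_1-\xi_2$.

\begin{lemma}\label{lem:emp}
Let $\psi(s)=s^{1/4}+s$ and fix $x_0>0$. There is $C_N=O_p(1)$ such that
\begin{equation}\label{eq:mod}
|\GG_N(x,y)-\GG_N(x_0,y)|\le C_N\psi(|x-x_0|)
\quad\text{for all }x\ge0,\ y\in[0,\infty].
\end{equation}
The same holds in the second argument. Moreover,
\begin{equation}\label{eq:oracle}
\hat\lambda_W=R_N(\xi_1,\xi_2)+G_0/\sqrt k+o_p(k^{-1/2}).
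\end{equation}
\end{lemma}

\noindent\emph{Proof.}
We use the maximal inequality for VC classes
\cite[Theorems 2.6.7 and 2.14.1]{vdVW}. For $N$ i.i.d.\ points in the plane, it
bounds the expected supremum of the absolute centered counts, over all rectangles
inside a set of probability $p$, by $C\sqrt{Np}$. Apply it to the strip
$|x-x_0|\le2^j$, which has probability at most $2^{j+1}k/N$. The supremum of the
left side of \eqref{eq:mod} over this strip has mean at most $C2^{j/2}$. Since
$\sum_{j\in\mathbb Z}2^{j/2}/\psi(2^{j-1})<\infty$, we obtain \eqref{eq:mod}.

Let $x_l$ be the $(k+1)$-th smallest of the $V_{il}$. Then $x_l\pto1$,
$\hat\lambda_W=\hat R_N(x_1,x_2)$ and
$\hat R_N(x_1,\infty)=\hat R_N(\infty,x_2)=1$. By \eqref{eq:mod},
$x_l=\xi_l+o_p(k^{-1/2})$ and $\GG_N(x_1,x_2)=G_0+o_p(1)$. As $R_N$ is Lipschitz,
\eqref{eq:oracle} follows. \hfill$\square$

\subsection{A representation by random thresholds}

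Both estimators rank the nodes by scores $Y_{il}$. We call scores
\emph{admissible} if they satisfy (S1)--(S3) below.
\begin{itemize}
\item[(S1)] Given $\cW$, there are independent random elements $E_{ijl}=E_{jil}$,
for $i\le j$ and $l=1,2$, such that $Y_{il}$ is a function of $(E_{ijl})_{j\le N}$.
\item[(S2)] For $u>0$, $\PP(Y_{il}>u\mid\cW)=\pi_{l,u}(V_{il})$. Here
$\pi_{l,u}(x)\in[0,1]$ is $\cW$-measurable, continuous and nonincreasing in $u$,
and right-continuous and nonincreasing in $x\in(0,N/k)$.
\end{itemize}
Let $U_1^*,U_2^*$ be independent and uniform on $(0,1)$ under $\PP^*$. Let
$X_{l,u}$ be the length of the interval $\{x\in(0,N/k):\pi_{l,u}(x)>U_l^*\}$. Then
$\PP^*(X_{l,u}>x)=\pi_{l,u}(x)$, and $X_{l,u}$ is nonincreasing in $u$.
\begin{itemize}
\item[(S3)] For every $t>0$, $\EE^*|X_{l,td_l}-t^{-\gamma_l}|\pto0$.
\end{itemize}
Define
\begin{align*}
K_l(u)&=\#\{i:Y_{il}>u\},& K(u_1,u_2)&=\#\{i:Y_{i1}>u_1,\ Y_{i2}>u_2\},\\
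\mu_l(u)&=\EE^*X_{l,u},& M(u_1,u_2)&=\EE^*R_N(X_{1,u_1},X_{2,u_2}).
\end{align*}
All four are nonincreasing in each level, and $\mu_l$ is continuous. Since $R_N$
is Lipschitz and $X_{l,u}$ is monotone in $u$,
\begin{equation}\label{eq:lip}
|M(u_1,u_2)-M(u_1',u_2')|\le\sum_{l=1}^2|\mu_l(u_l)-\mu_l(u_l')|.
\end{equation}

\begin{proposition}\label{prop:master}
Let the scores be admissible, and let $\hat y_l$ be the $(k+1)$-th largest score
in layer $l$. Then $\hat y_l/d_l\pto1$. For the choice $u_l=\hat y_l$, and also for
$u_l=\lceil\hat y_l\rceil$,
\begin{equation}\label{eq:master}
\begin{aligned}
K_l(u_l)/k&=\mu_l(u_l)+G_l/\sqrt k+o_p(k^{-1/2}),\\
K(u_1,u_2)/k&=M(u_1,u_2)+G_0/\sqrt k+o_p(k^{-1/2}).
\end{aligned}
\end{equation}
\end{proposition}

\noindent\emph{Proof.}
\textbf{Step 1: levels determined by the weights.}
Let $u_l$ be $\cW$-measurable with $u_l/d_l\pto t_l\in(0,\infty)$. Write
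$X_l=X_{l,u_l}$, $x_l=t_l^{-\gamma_l}$ and $p_{il}=\pi_{l,u_l}(V_{il})$. By (S3) and
monotonicity, $\EE^*|X_l-x_l|\pto0$. The layers are independent given $\cW$, so
\[
\EE[K(u_1,u_2)\mid\cW]=\sum_ip_{i1}p_{i2}=k\,\EE^*\hat R_N(X_1,X_2).
\]
The right side equals $kM(u_1,u_2)+\sqrt k\,\EE^*\GG_N(X_1,X_2)$. By
\eqref{eq:mod} and the concavity of $\psi$,
\[
|\EE^*\GG_N(X_1,X_2)-\GG_N(x_1,x_2)|\le C_N\sum_l\psi(\EE^*|X_l-x_l|)=o_p(1).
\]
Lemma~\ref{lem:var} and the inequality $pq(1-pq)\le p(1-p)+q(1-q)$ give
\[
\Var(K(u_1,u_2)\mid\cW)\le2\sum_l\sum_ip_{il}(1-p_{il}).
\]
For the first layer,
\begin{align*}
\sum_ip_{i1}(1-p_{i1})&\le\sum_i|p_{i1}-\ind\{V_{i1}<x_1\}|
=k\,\EE^*|\hat R_N(X_1,\infty)-\hat R_N(x_1,\infty)|\\
&\le k\,\EE^*|X_1-x_1|+\sqrt k\,C_N\psi(\EE^*|X_1-x_1|)=o_p(k),
\end{align*}
and the second layer is the same. By the conditional Chebyshev inequality,
\begin{equation}\label{eq:fixed}
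K(u_1,u_2)/k=M(u_1,u_2)+\GG_N(x_1,x_2)/\sqrt k+o_p(k^{-1/2}).
\end{equation}
Replacing $X_2$ and $x_2$ by $\infty$ gives the analogous statement for $K_1$, and
likewise for $K_2$. For $t_1=t_2=1$ this proves \eqref{eq:master} at the levels
$u_l$.

\textbf{Step 2: uniformity.}
For $a\in\mathbb R$, let $u_l(a)$ be the smallest solution in $[d_l/2,2d_l]$ of
$\mu_l(u)=1+a/\sqrt k$. By (S3) and continuity it exists whp, and
$u_l(a)/d_l\pto1$. Fix a positive integer $A$ and put
\[
I_l=[u_l(A),u_l(-A)]\cup\{\lceil u_l(-A)\rceil\}.
\]
For a fixed integer $m$, Step 1 applies simultaneously to the finitely many levels
$u_l(i/m)$, $|i|\le Am$, and $\lceil u_l(-A)\rceil$. Between consecutive levels
$u_l(i/m)$, the function $\mu_l$ changes by $1/(m\sqrt k)$. By monotonicity and
\eqref{eq:lip}, the remainders in \eqref{eq:master} are at most
$(2/m+o_p(1))/\sqrt k$ uniformly on $I_1\times I_2$. Since $m$ is arbitrary,
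\eqref{eq:master} holds uniformly on this set.

\textbf{Step 3: the empirical levels.}
By Step 1, $K_l(u_l(\pm A))=k+\sqrt k(\pm A+G_l+o_p(1))$. Hence
$u_l(A)<\hat y_l\le u_l(-A)$ with probability at least
$\PP(|G_l|\le A-1)-o(1)$. On this event, both $\hat y_l$ and
$\lceil\hat y_l\rceil$ lie in $I_l$. Letting $A\to\infty$ completes the proof.
\hfill$\square$

\medskip
For the estimator of \cite{HW} we take $Y_{il}=D_{il}+\eta_{il}$, where the
$\eta_{il}$ are independent and uniform on $(0,1)$. We again drop the layer index.

\begin{lemma}\label{lem:X}
These scores are admissible. Let $u$ be any random level with $u/d\pto1$. Then
every $\EE^*$-moment of $\sqrt d\,|X_u-\mu(u)|$ is $O_p(1)$. The $\PP^*$-law of
$\sqrt d(X_u-\mu(u))$ converges in probability to $N(0,\gamma^2v)$ in the quadratic
Wasserstein distance. Finally,
\begin{equation}\label{eq:atom}
\mu(\lfloor u\rfloor)-\mu(\lfloor u\rfloor+1)=O_p(1/d).
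\end{equation}
\end{lemma}

\noindent\emph{Proof.}
Attaching $\eta_i$ to the pair $(i,i)$ gives (S1). Condition (S2) holds with
$\pi_u(x)=\PP^*(D(x)+\eta>u)$, because $g$ is continuous and nondecreasing.

Let $u/d\pto t\in(0,\infty)$. By passing to subsequences, we may assume that this
limit and the conclusions of Lemma~\ref{lem:H} hold almost surely. We then argue
pathwise. Put $x_0=t^{-\gamma}$, and let $x_u\to x_0$ solve $H(x_u)=u$. On
$[x_0/2,2x_0]$ we have
\[
|H(x)-u|\ge cd|x-x_u|,\qquad H(x)\asymp\Var^*D(x)\asymp d.
\]
Bernstein's inequality states that
$\PP^*(|D(x)-H(x)|\ge y)\le2\exp\{-y^2/(2H(x)+y)\}$. Applying it at
$x=x_u\pm z$ gives
\[
\PP^*(|X_u-x_u|>z)\le Ce^{-cdz^2},\qquad 0\le z\le x_0/3.
\]
Since $0\le X_u\le N/k\le d^{1/\epsilon}$, it follows that
$\EE^*|X_u-x_u|^p=O(d^{-p/2})$ for every $p\ge1$. This proves (S3) and the moment
bounds.

Now let $t=1$. For fixed $z$, $H(x_u+z/\sqrt d)=u-(z/\gamma+o(1))\sqrt d$. The
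variance of $D(x_u+z/\sqrt d)$ is $(v+o(1))d$, so the central limit theorem gives
\[
\PP^*\big(\sqrt d(X_u-x_u)>z\big)=\pi_u(x_u+z/\sqrt d)\to\PP(\gamma\sqrt v\,Z>z).
\]
With the moment bounds, this gives $\sqrt d(\mu(u)-x_u)\to0$ and the Wasserstein
convergence.

For $j=\lfloor u\rfloor$, the left side of \eqref{eq:atom} equals
$\int_0^{N/k}\PP^*(D(x)=j)\,dx$. By monotonicity and Bernstein's inequality, the
part outside $[1/2,2]$ is at most $Cd^{1/\epsilon}e^{-cd}$. On $[1/2,2]$ we use
Platonov's local limit bound; see \cite{Pit}. It states that a sum $S$ of
independent Bernoulli variables with variance $s^2>0$ satisfies
\[
\sup_j\Big|\PP(S=j)-\frac{e^{-(j-\EE S)^2/(2s^2)}}{s\sqrt{2\pi}}\Big|\le\frac C{s^2}
\]
with a universal constant. It extends to Poisson variables by taking limits. Thus
$\PP^*(D(x)=j)\le Cd^{-1/2}e^{-cd(x-x_u)^2}+C/d$ on $[1/2,2]$, and the integral is
$O(1/d)$. \hfill$\square$

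\subsection{Proof of Theorem~\ref{thm:exp}}

\textbf{Step 1: ties.}
Use the scores of Lemma~\ref{lem:X} and put $u_l=\lceil\hat y_l\rceil$. Almost
surely $\hat u_l=\lfloor\hat y_l\rfloor=u_l-1$, and $D_{il}>\hat u_l$ exactly when
$Y_{il}>u_l$. Hence $\hat u_l/d_l\pto1$ and $K_l(u_l)=k(1-e_l)$. Writing
$K=K(u_1,u_2)$, we have
\begin{equation}\label{eq:ratio}
\hat\lambda_D^{s,m}=K/k+e_s\hat\lambda_D^{s,m}.
\end{equation}
Since $K_l(\hat y_l)=k$, Proposition~\ref{prop:master} gives
\begin{equation}\label{eq:means}
\mu_l(\hat y_l)=\xi_l+o_p(k^{-1/2}),\qquad
\mu_l(u_l)=\xi_l-e_l+o_p(k^{-1/2}).
\end{equation}
Subtracting and using \eqref{eq:atom}, we get
$e_l=O_p(1/\hat u_l)+o_p(k^{-1/2})$.

\textbf{Step 2: proof of (i).}
Write $X_l=X_{l,u_l}$. By \eqref{eq:master} and \eqref{eq:oracle},
\begin{equation}\label{eq:diff}
K/k-\hat\lambda_W=\EE^*R_N(X_1,X_2)-R_N(\xi_1,\xi_2)+o_p(k^{-1/2}).
\end{equation}
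Lemma~\ref{lem:X} and Step 1 give
$\EE^*|X_l-\xi_l|=O_p(\hat u^{-1/2})+o_p(k^{-1/2})$. Since $R_N$ is Lipschitz,
\eqref{eq:ratio} and \eqref{eq:diff} prove the first claim. The second follows
from \eqref{eq:oracle}.

\textbf{Step 3: local form of $R_N$.}
Under the assumptions of (ii), $0\le\rho(t)\le C|t|^\beta$ for all real $t$. By
convexity, $|\rho'(t)|\le\rho(2t)/|t|$, so
\begin{equation}\label{eq:rho}
|\rho(s)-\rho(t)|\le C|s-t|\,(|s|+|t|)^{\beta-1}.
\end{equation}
Homogeneity gives $R(x,y)=a_1x+a_2y-y\rho((x-y)/y)$ for $y>0$. We claim that,
uniformly in $x,y\ge0$,
\begin{equation}\label{eq:local}
|R_N(x,y)-a_1x-a_2y+\rho(x-y)|\le o(k^{-1/2})+C(|x-1|+|y-1|)^{1+\beta}.
\end{equation}
On $[1/2,2]^2$ this follows from (A3), because \eqref{eq:rho} gives
$|y\rho(t/y)-\rho(t)|\le C|y-1||t|^\beta$ there. Outside this square the left side
is at most $C(x+y)$, and $|x-1|+|y-1|\ge1/2$. This proves the claim.

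\textbf{Step 4: proof of (ii).}
Put $\delta=k^{-1/2}+\Delta_N^{1/2}$, so that $\delta\pto0$ and
$\delta^\beta\le Cr_N$. By Lemma~\ref{lem:X} and \eqref{eq:means},
$\EE^*|X_l-1|^p=O_p(\delta^p)$ for every $p\ge1$. Apply \eqref{eq:local} to both
terms of \eqref{eq:diff} and use \eqref{eq:means}. This gives
\begin{equation}\label{eq:diff2}
K/k-\hat\lambda_W=-a_1e_1-a_2e_2-\EE^*\rho(X_1-X_2)+\rho(\zeta_N)+o_p(r_N).
\end{equation}
By Lemma~\ref{lem:X}, we can couple $X_1$ and $X_2$ under $\PP^*$ with independent
standard normal variables $Z_1$ and $Z_2$ so that
\[
\big\|X_l-\mu_l(u_l)-\gamma_l\sqrt{v_l/\hat u_l}\,Z_l\big\|_{L^2(\PP^*)}=o_p(\delta).
\]
Also $e_l=o_p(\delta)$. So for a standard normal $Z$, the variables $X_1-X_2$ and
$\zeta_N+\sqrt{\Delta_N}Z$ are at distance $o_p(\delta)$ in $L^2(\PP^*)$. Both have
norm $O_p(\delta)$. By \eqref{eq:rho} and the Cauchy--Schwarz inequality,
\[
\EE^*\rho(X_1-X_2)=\EE_Z\,\rho(\zeta_N+\sqrt{\Delta_N}Z)+o_p(\delta^\beta).
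\]
By (i) and Step 1, the last term of \eqref{eq:ratio} equals
$(a_1+a_2)e_s+o_p(r_N)$. Together with \eqref{eq:diff2}, this proves
\eqref{eq:exp}. Jensen's inequality gives $B_N\ge0$.

If $\beta>1$, then \eqref{eq:rho} and $\zeta_N=O_p(k^{-1/2})$ give
\begin{equation}\label{eq:B}
B_N=\tfrac12\EE_Z\,\omega\big(\sqrt{\Delta_N}|Z|\big)+o_p(k^{-1/2}).
\end{equation}
Now \eqref{eq:bias} follows by dominated convergence. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:clt}}

Write $\cY_N^W=\sqrt k(\hat\lambda_W-\lambda_U)$,
$\cY_N^{s,m}=\sqrt k(\hat\lambda_D^{s,m}-\lambda_U)$ and
$\vartheta_N=(k\Delta_N^\beta)^{1/2}$. Statement (a) says that $\vartheta_N\pto0$.

\textbf{Step 1: the oracle.}
By \eqref{eq:oracle} and \eqref{eq:local},
\[
\cY_N^W=G_0-a_1G_1-a_2G_2-\kappa|G_1-G_2|+o_p(1).
\]
The Lindeberg--Feller theorem gives
$(G_0,G_1,G_2)\Rightarrow(\cG_0,\cG_1,\cG_2)$, so $\cY_N^W\Rightarrow\cY$. If
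$\kappa=0$, then $\cY$ is centered normal. Since $a_1+a_2=\lambda_U$, its variance
is
\[
\lambda_U+a_1^2+a_2^2-2\lambda_U^2+2\lambda_Ua_1a_2=(1-\lambda_U)(\lambda_U-2a_1a_2).
\]

\textbf{Step 2: sufficiency.}
We have $B_N\le C\Delta_N^{\beta/2}+o_p(k^{-1/2})$. For $\beta=1$ this holds
because $\rho$ is Lipschitz, and for $\beta>1$ it follows from \eqref{eq:B}. Also
$e_l=O_p(\Delta_N^{\beta/2})+o_p(k^{-1/2})$. So \eqref{eq:exp} shows that (a)
implies (b). Step 1 shows that (b) implies (c).

\textbf{Step 3: necessity.}
Assume (c) and $\omega(t)\asymp t^\beta$. Then $R$ is not identically zero, so
$\lambda_U>0$. The tie terms in \eqref{eq:exp} cancel in the combination
\begin{equation}\label{eq:comb}
\lambda_U\cY_N^W-a_1\cY_N^{1,2}-a_2\cY_N^{2,1}
=\lambda_U\sqrt k\,B_N+o_p(1+\vartheta_N).
\end{equation}
The left side is tight. Since $\omega$ is nondecreasing on $[0,\infty)$, we have
whp
\begin{equation}\label{eq:low}
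\tfrac12\sqrt k\,\EE_Z\,\omega\big(\sqrt{\Delta_N}|Z|\big)
\ge\tfrac12\PP(|Z|\ge1)\sqrt k\,\omega\big(\sqrt{\Delta_N}\big)\ge c\vartheta_N.
\end{equation}
As $\rho$ is $1$-Lipschitz, it follows that
$\sqrt kB_N\ge c\vartheta_N-2|G_1-G_2|$ whp. Thus \eqref{eq:comb} forces
$\vartheta_N=O_p(1)$, and its remainder is $o_p(1)$.

Take any subsequence along which $(\cY_N^W,\cY_N^{1,2},\cY_N^{2,1})$ converges in
law. Each coordinate of the limit has the law of $\cY$, which is integrable. So
the limit of the left side of \eqref{eq:comb} has mean zero. It is also
nonnegative, because $B_N\ge0$. It is therefore zero, and we conclude that
$\sqrt kB_N\pto0$.

If $\beta>1$, then \eqref{eq:B} and \eqref{eq:low} give $\vartheta_N\pto0$. If
$\beta=1$, then $\kappa>0$. Jensen's inequality for the convex function
$\rho(t)-\kappa|t|$ gives
\[
\sqrt kB_N\ge\kappa f(G_2-G_1,\vartheta_N),\qquad f(x,s)=\EE|x+sZ|-|x|.
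\]
The function $f$ is continuous, nondecreasing in $s\ge0$, and positive for $s>0$.
Since $G_2-G_1$ is tight, we again get $\vartheta_N\pto0$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:new}}

\textbf{Step 1: admissible scores.}
Given $\cW$, the edge times of the different pairs and layers form independent
Poisson processes on $[0,1]$. Extend them independently to $[0,\infty)$ at the
same rates. This defines $\cS_l(n)$ for every $n$, and it does not change the sets
in \eqref{eq:new}. Since $\hat u_l/d_l\pto1$, whp $n_l$ is one of the three
$\cW$-measurable numbers $2^{\lfloor\log_2(d_l/J)\rfloor+i}$, $i\in\{-1,0,1\}$. It
suffices to treat each of the nine resulting pairs. So we may assume that $n_l$ is
$\cW$-measurable and that $n_l\asymp d_l$.

Fix $j\le J$ and a layer, and drop the layer index. Let $\tau_i$ be the time at
which node $i$ reaches degree $jn$, and put $Y_i=jn/\tau_i$. Edges arrive at node
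$i$ at rate $H(V_i)$. So (S1) and (S2) hold with
$\pi_u(x)=\PP^*(u\Gamma<H(x))$, where $\Gamma$ is the average of $jn$ independent
standard exponential variables. Thus $X_u$ has the same $\PP^*$-law as the length
of $\{x:H(x)>u\Gamma\}$, and we use this representation.

By Lemma~\ref{lem:H}, on any fixed compact subset of $(0,\infty)$ the inverse
$\chi$ of $H/d$ is defined whp, and $\chi(y)\pto y^{-\gamma}$ uniformly, together
with its derivative. If $u/d$ stays in such a compact set, then
\begin{equation}\label{eq:chi}
X_u=\chi(u\Gamma/d)\qquad\text{on }\{|\Gamma-1|\le1/2\}.
\end{equation}
The complement has $\PP^*$-probability at most $2e^{-cd}$, and
$X_u\le d^{1/\epsilon}$ whp. Its contribution to every moment below is therefore
smaller than any power of $1/d$. In particular, (S3) holds.

By (A4), $|w^qh^{(q)}(w)|\le Ch(w)$ for $q\le2J$. So whp the map
$y\mapsto h(by)/d$ has locally bounded derivatives up to order $2J$, uniformly in
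$N$. The same is true of $y\mapsto\bar F(by)/\bar F(b)$. The first derivative of
the first map is locally bounded away from zero, and $\chi$ is the second map
composed with the inverse of the first. Hence whp the derivatives of $\chi$ up to
order $2J$ are locally bounded, uniformly in $N$.

\textbf{Step 2: reduction to a common mean.}
Almost surely, at most two nodes share a score. So $\{i:Y_{il}>\hat y_l\}$ differs
from $\cS_l(jn_l)$ by at most one node. Proposition~\ref{prop:master} then gives
$\mu_l(\hat y_l)=\xi_l+o_p(k^{-1/2})$. By (S3), whp there is a level $u_l$ with
$\mu_l(u_l)=\xi_l$, and $u_l/d_l\pto1$. Write $X_{lj}=X_{l,u_l}$. Then
$\EE^*X_{lj}=\xi_l$ for every $j$. By \eqref{eq:oracle}, \eqref{eq:lip} and
\eqref{eq:master},
\begin{equation}\label{eq:race}
\frac{|\cS_1(jn_1)\cap\cS_2(jn_2)|}k-\hat\lambda_W
=\EE^*R_N(X_{1j},X_{2j})-R_N(\xi_1,\xi_2)+o_p(k^{-1/2}).
\end{equation}

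\textbf{Step 3: central moments.}
Drop the layer index again, and put $X=X_{lj}$ and $\varepsilon=1/(jn)$. All bounds
in this step hold whp with deterministic constants. Call a polynomial \emph{good}
if its constant term is zero, its degree and coefficients are bounded, and its
coefficients do not depend on $j$. We show that
\begin{equation}\label{eq:mom}
\begin{aligned}
\EE^*(X-\xi)^{2J}&=O(\varepsilon^J),\\
\EE^*(X-\xi)^p&=(\text{a good polynomial in }\varepsilon)+O(\varepsilon^J),
\qquad 1\le p<2J.
\end{aligned}
\end{equation}

Let $y_0=H(\xi)/d$, so that $\chi(y_0)=\xi$ and $y_0\pto1$. Neither $y_0$ nor
$\chi$ depends on $j$. Write $u/d=y_0+z$. By \eqref{eq:chi} and Taylor's formula,
\[
\chi(y_0)=\EE^*X=\chi(y_0+z)+O(\varepsilon).
\]
Since $\chi'$ is bounded away from zero near $1$, this gives $z=O(\varepsilon)$.
Put
\[
S=u\Gamma/d-y_0=z+(y_0+z)(\Gamma-1).
\]
Then $\EE^*S^{2J}=O(\varepsilon^J)$, which proves the first line of \eqref{eq:mom}.

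We have $\EE^*\Gamma^q=\prod_{i=0}^{q-1}(1+i\varepsilon)$. So for $1\le q<2J$, the
moment $\EE^*S^q$ is a good polynomial in $(z,\varepsilon)$, and this polynomial
reduces to $z^q$ at $\varepsilon=0$. Expanding $s\mapsto(\chi(y_0+s)-\xi)^p$ to
order $2J-1$ gives
\[
\EE^*(X-\xi)^p=P_p(z,\varepsilon)+O(\varepsilon^J),
\]
where $P_p$ is good and $\partial_zP_1(0,0)=\chi'(y_0)$.

It remains to eliminate $z$. For $p=1$ the left side is zero. Therefore
\[
z=\Phi(z)+O(\varepsilon^J),\qquad\text{where}\quad
\Phi(s)=s-P_1(s,\varepsilon)/\chi'(y_0).
\]
We have $\Phi(0)=O(\varepsilon)$, and $\Phi'(s)=O(\varepsilon)$ when
$s=O(\varepsilon)$. Put $z_0=0$ and $z_{i+1}=\Phi(z_i)$. By induction on $i<J$,
$z_i$ is a good polynomial in $\varepsilon$, and
\[
|z-z_{i+1}|\le C\varepsilon|z-z_i|+C\varepsilon^J.
\]
Hence $z=z_{J-1}+O(\varepsilon^J)$. Substituting this into $P_p$ proves
\eqref{eq:mom}.

\textbf{Step 4: extrapolation.}
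Expand $R$ at $(\xi_1,\xi_2)$ to order $2J-1$. By (A3) and (A4), whp $R_N(x,y)$
differs from this Taylor polynomial by at most
\[
o(k^{-1/2})+C\big(|x-\xi_1|^{2J}+|y-\xi_2|^{2J}\big)
\]
on a fixed neighborhood of $(1,1)$. The bound extends to all $x,y\ge0$, because
$0\le R_N(x,y)\le x$. The variables $X_{1j}$ and $X_{2j}$ are independent under
$\PP^*$. So by \eqref{eq:mom}, the right side of \eqref{eq:race} equals
\[
\sum_{\substack{p,q\ge0\\1\le p+q<J}}\frac{c_{pq}}{n_1^pn_2^q}\,j^{-(p+q)}
+O_p(\hat u^{-J})+o_p(k^{-1/2}),
\]
with random coefficients $c_{pq}$ that do not depend on $j$. Finally,
\[
\sum_{j=1}^J\varpi_jj^{-q}=\frac1{J!}\sum_{j=0}^J(-1)^{J-j}\binom Jjj^{J-q}
=\begin{cases}1,&q=0,\\0,&1\le q<J,\end{cases}
\]
since the middle sum is the $J$-th finite difference of a monomial. Multiplying
\eqref{eq:race} by $\varpi_j$ and summing over $j$ proves the expansion. The limit
law follows from Step 1 of the proof of Theorem~\ref{thm:clt}, as $\kappa=0$ under
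(A4). \hfill$\square$

\subsection{Proof of the corollaries}

\noindent\emph{Corollary~\ref{cor:ci}.}
Break ties with the scores of Lemma~\ref{lem:X}, so that $Y_{il}>u$ exactly when
$r_{il}\le K_l(u)$. Fix $x_1,x_2>0$ and take $u_l=x_l^{-1/\gamma_l}d_l$. By
\eqref{eq:fixed} and its marginal versions, $K_l(u_l)/k\pto x_l$ and
$K(u_1,u_2)/k\pto R(x_1,x_2)$. Consider the measure with mass $1/k$ at each point
$(r_{i1}/k,r_{i2}/k)$. Its distribution function thus converges in probability to
$R$. So its restriction to $[0,1]^2$ converges weakly, in probability, to the
measure $\Lambda$ with distribution function $R$.

Define a measure $\Xi$ on $(0,\infty)$ by $\Xi((x,\infty))=\varphi'(x+)$. Then
$R(x,y)=\int\min(x,yz)\,\Xi(dz)$. So $\Lambda$ is the $\Xi$-mixture of the images of
Lebesgue measure under $x\mapsto(x,x/z)$. In the unit square, the diagonal has mass
$\Xi(\{1\})=2\kappa=0$. The part below it has mass $\Xi((1,\infty))=a_1$, and the
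part above it has mass $\lambda_U-a_1=a_2$. Hence $\hat a_l\pto a_l$. Since
$2a_1a_2\le\lambda_U^2/2<\lambda_U$, we have $\sigma^2>0$, and Slutsky's lemma
completes the proof. \hfill$\square$

\medskip
\noindent\emph{Corollary~\ref{cor:gumbel}.}
The first claim follows from Lemma~\ref{lem:H} and $\hat u_l/d_l\pto1$. The Gumbel
copula $C_\theta(u,v)=\exp\{-((-\log u)^\theta+(-\log v)^\theta)^{1/\theta}\}$
satisfies
\[
C_\theta(1-sx,1-sy)=1-s(x^\theta+y^\theta)^{1/\theta}+O(s^2)
\]
uniformly on $[1/2,2]^2$. So $R(x,y)=x+y-(x^\theta+y^\theta)^{1/\theta}$, and
$R_N-R=O(k/N)$ on that square. Thus (A3) holds when $k=o(N^{2/3})$. We have
$a_1=a_2=\lambda_U/2$ and $-\varphi''(1)=(\theta-1)2^{1/\theta-2}>0$. Now apply
Theorems~\ref{thm:clt} and \ref{thm:exp} with $\beta=2$. The last claim follows
from Theorem~\ref{thm:new}, because $2J/(2J+\gamma)\ge2/3$ when $J\ge\gamma$.
\hfill$\square$

\end{document}
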